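# Helly-type Theorems without an Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Linear Programming (GLP) finds a point common to $n$ constraints by repeatedly minimizing over a few of them. We ask what can be done with a subroutine that returns only an *arbitrary* point common to a few constraints, when there is no other access to the input. For convex sets in $E^d$, Avis and Houle use $O(n^{d+1})$ such calls. We give a deterministic algorithm using $O(n)$ calls and $O(n)$ real arithmetic operations for fixed $d$. We also prove a dichotomy for Helly systems closed under intersection, counting calls only and assuming that the replies do not depend on the algorithm's random choices. Either $O(n)$ expected calls suffice, or $\Omega(n^2)$ are necessary. The second case occurs exactly when the system contains Amenta's hypercube example in every dimension. In particular, under a compactness condition, feasibility of fixed dimensional GLP problems can be decided with $O(n)$ expected calls, without evaluating the objective function.

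## 1 Introduction

Helly's theorem says that a finite family of convex sets in $E^d$ has a common point if every $d+1$ of them do. Avis and Houle [AH95] studied its direct computational counterpart. Given a subroutine that produces a point common to any $d+1$ of the sets, or reports that there is none, they find a point common to all $n$ sets with $O(n^{d+1})$ calls. We know of no later improvement of this bound. (Brieden and Gritzmann [BG97] treat Helly's theorem with different oracles, those of the algorithmic theory of convex bodies.)

Amenta [A94] pointed out that the GLP algorithms [C95], [MSW96] need only $O(n)$ expected calls, if the subroutine is strengthened to return the *minimum* common point. She went on to construct objective functions for many other Helly-type theorems. She also showed, using the facets of a hypercube, that a suitable objective function need not exist.

Her comparison suggests a question: is the stronger subroutine really responsible for the saving? It would seem so. The minimum point of a random sample satisfies most of the other constraints, whereas an arbitrary feasible point of the sample may satisfy none of them.

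We show that the weaker subroutine is enough. For convex sets it gives a deterministic linear time algorithm in fixed dimension. For Helly systems closed under intersection, Amenta's hypercube is the only obstruction to a linear expected number of calls.

## 2 Definitions and Background

Let $X$ be a nonempty set and $C$ a family of subsets of $X$. A subfamily *intersects*, or is *feasible*, if its members have a common point. We call $(X,C)$ a *closed Helly system* with Helly number at most $k$, where $k\ge2$, if

1. $C$ contains $\emptyset$ and $X$ and is closed under arbitrary intersections, and
2. every finite infeasible subfamily contains an infeasible subfamily of size at most $k$.

The *hull* of $P\subseteq X$ is the smallest member of $C$ containing $P$.

The input is a list $H$ of $n$ members of $C$, the *constraints*. An algorithm knows $(X,C)$, but it learns about $H$ only through *witness calls*. A witness call names a nonempty $B\subseteq H$ with $|B|\le k$. The reply is some point of $\bigcap B$, or "infeasible" if there is none. The subroutine may be any fixed function of $B$ obeying this rule. To *solve* $H$ is to return a point of $\bigcap H$, or an infeasible $B$ with $|B|\le k$. Our algorithms halt at the first reply "infeasible".

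At any moment, the *known part* $K(h)\subseteq h$ of a constraint $h$ is the hull of the replies to all calls that have included $h$. To *saturate* $S\subseteq H$ is to make every possible call inside $S$. For $h\in S$, let $K_S(h)$ be the hull of the replies to the calls inside $S$ that include $h$. If some call inside $S$ is infeasible, we put $K_S(h)=X$ instead. These sets are defined whether or not the calls are actually made.

**Observation 2.1** *The sets $K_S(h)$, $h\in S$, have a common point. If $S\subseteq S'$, then $K_S(h)\subseteq K_{S'}(h)$. After $S$ has been saturated without halting, $K_S(h)\subseteq K(h)$.*

The first statement holds because any $k$ of the sets share a reply, unless they all equal $X$. Saturating $H$ therefore solves it with $O(n^k)$ calls.

A *GLP objective* on a finite family is a function $w$ from its subfamilies to a totally ordered set, with three properties. It is monotone. It takes a special maximal value exactly on the infeasible subfamilies. Finally, it is *local*: if $F\subseteq G$ and $w(F)=w(G)$, then adding a constraint raises $w(F)$ if and only if it raises $w(G)$. It has *combinatorial dimension* at most $d$ if every feasible subfamily contains one of size at most $d$ with the same value.

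A *Radon partition* of a point set splits it into two parts whose hulls meet. The *Radon number* is the least $r$ such that every $r$ points have a Radon partition. We use the following results.

**Theorem (Jamison [J81]; Holmsen and Lee [HL21])** *If the Radon number is finite, there are constants $m\ge2$, $t$ and $0<\beta<1$ with these properties.*

- **Tverberg.** *Any sequence of $t$ points splits into $m$ nonempty parts whose hulls intersect.*
- **Colorful Helly.** *From any $m$ finite infeasible subfamilies of $C$ one can choose one member each, so that the chosen sets do not intersect.*
- **Fractional Helly.** *Let $L$ be a random member of $C$ taking finitely many values. If $m$ independent copies of $L$ intersect with probability at least $m^{-t}$, then some point lies in $L$ with probability at least $\beta$.*

These are Lemma 2.1, Lemma 2.3 and Theorem 1.1 of [HL21]. The last two are stated there for finite systems. That suffices, since passing to the system generated by finitely many members of $C$ only enlarges hulls. Their proof allows repeated members, and the probabilistic form follows by repeating members in proportion to their probabilities.

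Constants hidden in our bounds depend only on $(X,C)$. We assume throughout that $n$ is large, since otherwise we can saturate $H$.

## 3 Statement of Results

A *$q$-cube* in $C$ consists of sets $c_i^0,c_i^1\in C$, for $1\le i\le q$, such that the two sets of each pair are disjoint, while any choice of one set from each pair intersects. This is the intersection pattern of the facets of a hypercube. Amenta proved that for $q>1$ it admits no GLP objective of dimension less than $q$ [A94, Theorem 3.2].

**Theorem 3.1 (Main Theorem)** *Let $(X,C)$ be a closed Helly system.*

1. *If $C$ contains no $q$-cube for some $q$, then a randomized algorithm, which never errs, solves any $n$ constraints with $O(n)$ expected witness calls.*
2. *Otherwise, deciding whether $n$ constraints intersect takes $\Omega(n^2)$ expected witness calls in the worst case, even with error probability $1/3$.*

*The first case holds if and only if the Radon number is finite.*

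This theorem counts calls only; computation with hulls is free. The same is true of its corollary, in which an objective function has to exist but is never consulted.

**Corollary 3.2** *Let $(X,C)$ be a set system in which every infeasible subfamily contains a finite infeasible subfamily. Suppose every finite subfamily has a GLP objective of dimension at most $d$, where $d\ge1$. Then any $n$ constraints can be solved with $O(n)$ expected witness calls, each on at most $d+1$ constraints.*

For convex sets we remove the randomization and account for all of the computation.

**Theorem 3.3** *For fixed $d$, a deterministic algorithm solves any $n$ convex sets in $E^d$ with $O(n)$ witness calls, each on at most $d+1$ sets, and $O(n)$ further time on a real RAM. Any point it returns lies in the convex hull of the replies.*

This is optimal, since on a feasible input every constraint must occur in some call. Nothing is assumed about the complexity of the sets. By comparison, the deterministic GLP algorithm of Chazelle and Matoušek [CM96] needs both minimization and an additional subsystem oracle.

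We prove the lower bound and the corollary in Section 4, the randomized upper bound in Sections 5 and 6, and Theorem 3.3 in Sections 7 and 8.

## 4 Cubes and Radon Partitions

We begin with an elementary translation.

**Lemma 4.1** *A closed Helly system contains a $q$-cube for every $q$ if and only if its Radon number is infinite.*

**Proof:** Take $2^q$ points with no Radon partition, and index them by $\{0,1\}^q$. Let $c_i^e$ be the hull of those whose $i$th index is $e$. These sets form a $q$-cube.

Conversely, index the pairs of a $2^r$-cube by the subsets $A\subseteq\{1,\dots,r\}$. For each $j\le r$, choose a point $y_j$ that lies in $c_A^1$ whenever $j\in A$, and in $c_A^0$ whenever $j\notin A$. These points are distinct, and the pair indexed by $A$ separates the hull of $\{y_j: j\in A\}$ from the hull of the others. □

**Proof of Theorem 3.1(2):** By Lemma 4.1 there is a set with no Radon partition that contains a separate point $y_B$ for each possible call $B$. Disjoint subsets of this set have disjoint hulls. In the *base input*, every constraint is $X$ and the reply to $B$ is $y_B$.

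For each pair $i\ne j$, form another input by replacing two constraints with
$$h_i=\mathrm{hull}\{y_B: i\in B,\ j\notin B\},\qquad h_j=\mathrm{hull}\{y_B: j\in B,\ i\notin B\}.$$
This input is infeasible. Yet $y_B$ remains a legal reply unless $B$ contains both $i$ and $j$. So on the base input, the algorithm must call some $B\supseteq\{i,j\}$ with probability at least $1/3$. Summing over the pairs, its expected number of calls is at least $\binom n2/\big(3\binom k2\big)$. □

**Proof of Corollary 3.2, given the Main Theorem:** Let $C^*$ consist of $\emptyset$ and all intersections of subfamilies of $C$. Every finite infeasible subfamily of $C$ contains one of size at most $d+1$ [A94, Section 4]. By compactness, $C^*$ is a closed Helly system with Helly number at most $d+1$.

Suppose $C^*$ contains a $(d+1)$-cube. By compactness, we can enlarge each of its sets to the intersection of a finite group of members of $C$, keeping opposite sets disjoint. The result is still a cube. Take a GLP objective $w$ of dimension at most $d$ on the union of all the groups, and give each subfamily of the cube the value of $w$ on the union of its groups.

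This function is monotone. Adding constraints one at a time and using locality shows that $w(F\cup G)>w(F)$ if and only if $w(F+h)>w(F)$ for some $h\in G$. Hence the new function is local. Its dimension is at most $d$, because any $d$ constraints are covered by $d$ groups. This contradicts Amenta's theorem, so Theorem 3.1(1) applies to $C^*$. □

## 5 Certifying a Point with Few Calls

In this section and the next the Radon number is finite. We say that $R\subseteq H$ *certifies $x$ for $h$* if $x\in K_{R+h}(h)$. Then saturating $R+h$ either halts the algorithm or proves that $x\in h$. Every superset of $R$ certifies $x$ for $h$ as well.

The first lemma takes the place of the minimum point of a random sample. Its use of Tverberg partitions is modeled on the proof of the colorful Helly theorem in [HL21].

**Lemma 5.1** *For every $0<\delta<1$ there is a constant $\rho(\delta)$ with the following property. For any probability distribution $\mu$ on $H$, there are a point $x$ and a subset $R$ of the support of $\mu$, with $|R|\le\rho(\delta)$, such that $R$ certifies $x$ for a set of constraints of measure at least $1-\delta$.*

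**Proof:** Choose $g$ with $(1-\delta)^g\le\beta/2$. For each nonempty $A\subseteq\{1,\dots,t\}$, independently draw a $g$-tuple $G_A$ from $\mu^g$. For $j\le t$, let $S_j=\bigcup_{A\ni j}G_A$, and let $y_j$ be a common point of the sets $K_{S_j}(h)$, $h\in S_j$.

The points $y_1,\dots,y_t$ always have a Tverberg partition. So some fixed partition $A_1,\dots,A_m$ of the indices works with probability at least $m^{-t}$. Fix all the tuples other than $G_{A_1},\dots,G_{A_m}$ so that the conditional probability is still at least $m^{-t}$. Let $R_0$ be the set of entries of the fixed tuples, and put
$$L(G)=\bigcap_{h\in G}K_{R_0\cup G}(h).$$
For $j\in A_i$ we have $G_{A_i}\subseteq S_j\subseteq R_0\cup G_{A_i}$, and hence $y_j\in L(G_{A_i})$. Thus $L(G_{A_1}),\dots,L(G_{A_m})$ intersect with probability at least $m^{-t}$. Fractional Helly gives a point $x$ with $\Pr[x\in L(G)]\ge\beta$, for $G$ drawn from $\mu^g$.

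Now start from $R=R_0$ and enlarge it as follows. Let $U$ be the set of constraints for which $R$ does not certify $x$, and suppose $\mu(U)>\delta$. With probability at least $\beta/2$, we have $x\in L(G)$ and $G$ has an entry in $U$. So we can choose one position, and fix the other $g-1$ entries $G'$, so that
$$\mu\{h\in U: x\in L(G'+h)\}\ge\beta/(2g).$$
Adding $G'$ to $R$ certifies $x$ for all of these constraints. After at most $2g/\beta$ such steps, $\mu(U)\le\delta$. □

Next we find a single point that serves every constraint of a given subfamily. We use minimax followed by sampling, as in [MY16], together with the standard derivation of a selection lemma from fractional Helly [AKMM02]. Put
$$c=\beta/4,\qquad \rho=t\cdot\rho(\beta/(2t)),\qquad T=\lceil(32/\beta)\ln n\rceil .$$

**Lemma 5.2** *For every nonempty $Q\subseteq H$ there are a point $x$ and sets $R_1,\dots,R_T\subseteq Q$, each of size at most $\rho$, such that for every $h\in Q$ at least $cT$ of the $R_i$ certify $x$ for $h$.*

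**Proof:** Let $\delta=\beta/(2t)$. The pairs $(y,R)$ with $R\subseteq Q$ and $|R|\le\rho(\delta)$ give only finitely many patterns of certification on $Q$. By Lemma 5.1 and the minimax theorem, there is a finitely supported distribution on these pairs such that, for each $h\in Q$, the set $R$ certifies $y$ for $h$ with probability at least $1-\delta$.

Draw $t$ independent pairs. Let $L$ be the hull of their points and $R^*$ the union of their sets. Some fixed partition $A_1,\dots,A_m$ is a Tverberg partition of the $t$ points with probability at least $m^{-t}$. Given $m$ independent copies of the experiment, take the $j$th point of the $i$th copy whenever $j\in A_i$. These are again $t$ independent points. So the $m$ copies of $L$ intersect with probability at least $m^{-t}$, and some point $x$ lies in $L$ with probability at least $\beta$.

Fix $h\in Q$. With probability at least $\beta-t\delta=\beta/2$, we have $x\in L$ and all $t$ points lie in $K_{R^*+h}(h)$. In that case $R^*$ certifies $x$ for $h$. Take $T$ independent copies of $R^*$. By Chernoff's bound, fewer than $cT$ of them succeed with probability at most $e^{-\beta T/16}\le n^{-2}$. So some choice works for every $h\in Q$. □

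## 6 The Randomized Algorithm

We would like to apply Lemma 5.2 to a random sample, and then use the sets $R_i$ on all of $H$. The difficulty is that the point $x$ may be useless outside the sample. We will show that some other point works for nearly all of $H$, and we arrange the algorithm so that it need not know this point.

The tool is a simple form of the container method [BMS15], [ST15].

**Lemma 6.1** *Let $V$ be a finite set with a probability measure $\pi$, let $L_v\in C$ for $v\in V$, and let $0<\gamma\le1$. There are $(|V|+1)^{O(\gamma^{-m})}$ subsets of $V$, called containers, such that*

1. *for every $x\in X$, the set $\{v: x\in L_v\}$ lies in a container, and*
2. *for every container $\Gamma$ there is a point $z$ with $\pi\{v\in\Gamma: z\notin L_v\}\le\gamma$.*

**Proof:** Call a set of indices feasible if the corresponding sets intersect. For $S\subseteq V$, let $b_j(S)$ be the probability that $S$ together with $j$ independent random indices is infeasible. Each $b_j$ is monotone in $S$. Put
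$$b=b_0+\dots+b_{m-1},\qquad \eta=\frac{(\gamma/k)^m}{2m},\qquad \Gamma(S)=\{v: b(S+v)\le b(S)+\eta\}.$$
The containers are the sets $\Gamma(S)$ with $S$ feasible and $|S|\le m/\eta$.

For (1), start with $S=\emptyset$. While some $v\notin\Gamma(S)$ has $x\in L_v$, add it to $S$. The set $S$ stays feasible. Each step raises $b$ by more than $\eta$, so there are at most $m/\eta$ steps.

For (2), let $\Gamma=\Gamma(S)$, and draw $v_1,\dots,v_m$ independently. Let $p$ be the probability that they all lie in $\Gamma$ and form an infeasible set. In that event there is an $i$ such that $S+v_1+\dots+v_{i-1}$ is feasible and adding $v_i$ makes it infeasible. Given $v_i=v\in\Gamma$, this has probability $b_{i-1}(S+v)-b_{i-1}(S)\le\eta$. So $p\le m\eta$.

Now assign numbers $a_B\ge0$ to the infeasible $B\subseteq\Gamma$ with $|B|\le k$, maximizing their sum $a$ subject to $\sum_{B\ni v}a_B\le\pi(v)$ for all $v$. By colorful Helly, every sequence $B_1,\dots,B_m$ has an infeasible choice $v_i\in B_i$. Since $\prod_i\pi(v_i)\ge\prod_i\sum_{B\ni v_i}a_B$, summing over the infeasible sequences in $\Gamma^m$ gives $p\ge a^m$. Hence $a<\gamma/k$.

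The indices whose inequality is tight therefore have measure at most $ka<\gamma$. By maximality, the other indices of $\Gamma$ contain no infeasible set of size at most $k$. So their sets have a common point $z$. □

**The algorithm.** Let $\epsilon=1/(k(m+2))$ and $F=\lfloor n^\epsilon\rfloor$. As in Clarkson's algorithm [C95], each constraint has a weight $\omega(h)$, initially $1$. Write $W$ for the total weight at the start of a round. We perform $k(1/\epsilon+1)$ rounds, each as follows.

1. Draw $\lceil n^{1/k}\rceil$ constraints independently from $\mu=\omega/W$, forming a set $Q$. Saturate $Q$, and use the replies to find sets $R_1,\dots,R_T$ as in Lemma 5.2.
2. Give every constraint a counter, set to zero. Call $h$ *active* while its counter is less than $F\omega(h)$.
3. While the known parts of the active constraints do not intersect, choose at most $k$ active constraints whose known parts do not intersect. For each chosen $h$, increment its counter and saturate $R_i+h$, for a fresh uniformly random $i$.
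4. If Step 3 needs more than $20W/c$ iterations, abandon the attempt and restart the round. Otherwise, multiply the weight of every inactive constraint by $F$.

After the last round we return a common point of all the known parts.

**Lemma 6.2** *Whatever happened earlier, an attempt is abandoned with probability at most $1/2$.*

**Proof:** Put $\gamma=1/F$. There are $\exp(O(\log^2n))$ lists $R_1,\dots,R_T$ of subsets of $H$ of size at most $\rho$. For each list, apply Lemma 6.1 with
$$V=H\times\{1,\dots,T\},\qquad \pi(h,i)=\mu(h)/T,\qquad L_{(h,i)}=K_{R_i+h}(h).$$
For each container $\Gamma$, let $U_\Gamma$ be the set of $h$ such that $(h,i)\in\Gamma$ for fewer than $cT$ values of $i$.

Altogether there are $\exp(O(n^{m\epsilon}\log n))$ sets $U_\Gamma$, and they do not depend on $Q$. The sample misses a given set of measure greater than $\gamma$ with probability at most $\exp(-n^{(m+1)\epsilon})$. So with probability at least $3/4$, it meets every $U_\Gamma$ of measure greater than $\gamma$. Assume that it does.

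Consider the list found in Step 1 and its point $x$. Take a container $\Gamma\supseteq\{v:x\in L_v\}$, with its point $z$. By Lemma 5.2, $U_\Gamma$ is disjoint from $Q$, so $\mu(U_\Gamma)\le\gamma$.

Call $h$ *hard* if fewer than $cT/2$ of the $R_i$ certify $z$ for $h$. A hard $h\notin U_\Gamma$ contributes at least $c\mu(h)/2$ to the measure in Lemma 6.1(2). So the hard constraints have measure at most $\gamma+2\gamma/c\le3\gamma/c$.

In each iteration of Step 3, some chosen $h$ has $z\notin K(h)$. Charge the iteration to such an $h$. A hard constraint is charged at most $F\omega(h)$ times, for a total of at most $3W/c$. When any other constraint is charged, with probability at least $c/2$ the algorithm halts or $z$ enters $K(h)$ permanently. So that constraint is charged at most $2/c$ times in expectation.

Since $n\le W$, the expected number of iterations is at most $5W/c$. By Markov's inequality, the limit is exceeded with probability at most $1/4$. □

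**Proof of Theorem 3.1(1):** An attempt makes $O(n+W)$ calls. At the end of a round, the new weight of an inactive constraint equals its counter, so the total weight grows by a factor of at most $1+20k/c$. The number of rounds is constant, so the total weight is always $O(n)$. By Lemma 6.2, the expected number of calls is $O(n)$.

Since $F^{1/\epsilon+1}=\Theta(n^{1+\epsilon})$, no constraint ends more than $1/\epsilon$ rounds inactive. Hence any $k$ constraints are all active at the end of some round, and their known parts intersect from then on. By the Helly property, all the known parts have a common point, which lies in $\bigcap H$. □

The last step, which uses the Helly number to turn a large majority into a single point, also appears in learning theory [BHMZ20].

**Application 6.1** *Integer points in convex sets.*

The intersections of $\mathbb Z^d$ with convex sets have Helly number $2^d$ [D73] and finite Radon number [O91]. So for fixed $d$, integer feasibility for $n$ convex sets reduces to $O(n)$ expected calls to any subroutine that finds some integer point in at most $2^d$ of them, or reports that there is none.

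## 7 A Point in Most of the Convex Sets

From now on the constraints are convex sets in $E^d$, and $k=d+1$. We show that calls made along an expander force most of the known parts to intersect. Expansion is used in a related way by Tancer [T10], and by Fox, Gromov, Lafforgue, Naor and Pach [FGLNP12]. We need three standard tools.

- **Expanders** [HLW06, Sections 2 and 8]. For fixed $\alpha>0$ and any perfect square $s$, one can build in $O(s)$ time a regular multigraph of constant degree on $s$ vertices, in which any two vertex sets of size at least $\alpha s$ are joined by an edge. A fixed power of the Margulis graph will do.
- **Cuttings** [CF90]. There is an $M=M(d)$ such that, given $N$ hyperplanes, $E^d$ can be covered by at most $M$ closed, full-dimensional, possibly unbounded simplices, the interior of each meeting at most $N/(2k)$ of the hyperplanes.
- **Approximations** [CM96]. For fixed $\theta>0$, given $s$ polytopes of constant complexity, one can deterministically select a constant number of them in $O(s)$ time, so that for every point the fraction of polytopes containing it is preserved to within $\theta$.

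**Lemma 7.1** *Fix $\delta>0$. Given a nonempty $A\subseteq H$ with positive weights $\omega$, a deterministic procedure using $O(|A|)$ calls and time either receives the reply "infeasible", or finds a point $x$ and a set $E\subseteq A$ of exceptions, such that $\omega(E)\le\delta\omega(A)$ and $x\in K(h)$ for all $h\in A-E$.*

**Proof:** Make $\lceil|A|\omega(h)/\omega(A)\rceil$ copies of each $h$. Add further copies to bring the total to a perfect square $s\le4|A|$. Put $\theta=\delta/12$, and build an expander on the copies with $\alpha=\min\{1/M,\theta/(2k)\}$.

For each vertex $v$, saturate the set $S$ of constraints at its neighbors, and compute in constant time a point $q_v$ common to the sets $K_S(h)$. For each vertex $u$, let $P_u$ be the convex hull of the points $q_v$ with $v$ adjacent to $u$. This polytope has constant complexity, and $P_u\subseteq K(h)$ if $u$ is a copy of $h$.

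We claim that some point misses at most $\theta s$ of the $P_u$. Suppose not. Take a maximal collection of disjoint infeasible subfamilies of the $P_u$, each of size at most $k$, and let $a$ be their number. The remaining polytopes intersect by Helly's theorem, so $ka>\theta s$.

Each polytope is a finite intersection of closed halfspaces. So for each of the $a$ subfamilies, Helly's theorem gives at most $k$ halfspaces with empty intersection, each containing a member of that subfamily. Enlarge the halfspaces slightly, keeping these intersections empty, so that each contains its polytope in its interior and all the bounding hyperplanes are distinct. Take a cutting for these at most $ka$ hyperplanes. One of its simplices $\sigma$ contains $q_v$ for at least $s/M$ vertices $v$.

An interior point of $\sigma$ misses one halfspace from each subfamily. At most $a/2$ of these $a$ halfspaces have a boundary meeting the interior of $\sigma$. The polytopes belonging to the others are disjoint from $\sigma$. So at least $a/2\ge\alpha s$ vertices $u$ have $P_u\cap\sigma=\emptyset$. Some such $u$ is adjacent to a vertex $v$ with $q_v\in\sigma$. But $q_v\in P_u$, a contradiction. This proves the claim.

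Compute an approximation of the $P_u$ with error $\theta$, and let $x$ lie in as many of the selected polytopes as possible. Then $x$ misses at most $3\theta s\le\delta|A|$ of all the $P_u$. Let $E$ consist of the constraints all of whose copies are missed. They have at least $|A|\omega(E)/\omega(A)$ copies, so $\omega(E)\le\delta\omega(A)$. □

## 8 The Deterministic Algorithm

Applying Lemma 7.1 to all of $H$ in $O(\log n)$ rounds of reweighting would cost $O(n\log n)$. To save the logarithm, we let a typical constraint attend only a constant number of rounds. It is made to attend more often when it has been an exception too frequently, or when the rounds it attends stop being representative.

Put $\delta=1/(10k)$. There are now $T=\lceil\delta^{-1}\lg(2n)\rceil$ rounds, and round $\tau$ produces a point $x_\tau$. A *range* is a set of rounds of the form $\{\tau\in I: x_\tau\in g\}$, where $I$ is an interval of completed rounds and $g$ is an open halfspace. Every such interval is itself a range.

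**Levels and schedules.** Let $\ell^*$ be the least integer with $8^{\ell^*}\ge T$. For $0\le\ell<\ell^*$, a *schedule of level $\ell$* is a set $S$ of $2^\ell D$ rounds, where $D$ is a constant. Put
$$\epsilon_\ell=\delta/(\ell+1)^2,\qquad W_\ell=8^{\ell+2}.$$
The schedule $S$ is *spoiled* as soon as some range $J$ has
$$\left|\frac{|J\cap S|}{|S|}-\frac{|J|}{T}\right|>\epsilon_\ell .$$
The only schedule of level $\ell^*$ consists of all $T$ rounds. It is never spoiled, and we put $\epsilon_{\ell^*}=0$ and $W_{\ell^*}=2n$.

Schedules below the top level have size at most $DT^{1/3}$, so there are $n^{o(1)}$ schedules in all.

The ranges have VC-dimension bounded in terms of $d$. By the Vapnik–Chervonenkis theorem [VC71], a random sample of a suitable size $O(\epsilon_\ell^{-2}\log(1/\epsilon_\ell))$, or of any larger size, estimates all ranges to within $\epsilon_\ell$ with probability at least $63/64$. A sample of at most $DT^{1/3}$ rounds has a repetition with probability $o(1)$. So we can fix $D\ge18/\delta$ such that, *for every sequence of points, at most $1/32$ of the schedules of each level are ever spoiled.*

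**The algorithm.** All constraints start at level $0$. On entering a level, a constraint has its weight set to $1$ and receives the next schedule of that level, in cyclic order. Round $\tau$ is as follows.

1. Let $A_\tau$ be the set of constraints whose current schedule contains $\tau$. Apply Lemma 7.1 to $A_\tau$ to get $x_\tau$. If $A_\tau$ is empty, choose $x_\tau$ arbitrarily.
2. Double the weights of the exceptions, and then divide all the weights in $A_\tau$ by $1+\delta$.
3. While some constraint at a level $\ell<\ell^*$ has a spoiled schedule or a weight greater than $W_\ell$, promote it to level $\ell+1$.

Step 2 does not increase the total weight. It is the update used for "specialists" in [FSSW97].

Finally we return a centerpoint $x$ of $x_1,\dots,x_T$. This is a point such that every closed halfspace containing it contains at least $T/k$ of the $x_\tau$.

**Lemma 8.1** *At most $n/8^\ell$ constraints ever enter level $\ell$, and the total weight never exceeds $2n$.*

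**Proof:** We use induction on the promotions. While the first statement holds for all levels, less than $2n$ weight has been issued to entering constraints. So the current total weight, plus all the weight discarded at promotions, is less than $2n$.

Consider a promotion from level $\ell$, and count the promotions from that level so far, including this one. At most $2n/W_\ell=n/(32\cdot8^\ell)$ are due to weight. Since schedules are dealt out cyclically, at most $n/(32\cdot8^\ell)+n^{o(1)}$ are due to spoiled schedules. As $8^\ell<T$, the sum is at most $n/8^{\ell+1}$. □

**Lemma 8.2** *At the end, any open halfspace $g$ disjoint from a known part $K(h)$ contains fewer than $T/k$ of the $x_\tau$.*

**Proof:** Consider a level $\ell$ at which $h$ spends at least one round, with schedule $S$. Let $I_\ell$ be the interval of rounds it spends there, omitting the last one. Let $J_\ell=\{\tau\in I_\ell:x_\tau\in g\}$.

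At the start of the omitted round, $S$ is unspoiled and $h$ has weight at most $W_\ell$. In every round of $J_\ell\cap S$, the constraint $h$ was an exception. Hence $2^{|J_\ell\cap S|}(1+\delta)^{-|I_\ell\cap S|}\le W_\ell$, which gives
$$|J_\ell\cap S|\le\lg W_\ell+2\delta|I_\ell\cap S| .$$
Both $J_\ell$ and $I_\ell$ are ranges at that moment, so
$$\frac{|J_\ell|}{T}\le2\epsilon_\ell+\frac{\lg W_\ell}{|S|}+2\delta\frac{|I_\ell|}{T}.$$
Sum over the levels and restore the omitted rounds. The fraction of the $x_\tau$ lying in $g$ is at most
$$\frac{\ell^*+1}{T}+2\sum_\ell\epsilon_\ell+\sum_{\ell\ge0}\frac{3\ell+6}{2^\ell D}+\frac{\lg(2n)}{T}+2\delta\ \le\ \delta+4\delta+\delta+\delta+2\delta\ <\ \frac1k .$$
□

**Proof of Theorem 3.3:** Each $K(h)$ is compact and convex. If $x\notin K(h)$, then some open halfspace disjoint from $K(h)$ contains a closed halfspace through $x$. This contradicts Lemma 8.2. So $x$ lies in every known part, and hence both in $\bigcap H$ and in the convex hull of the replies.

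By Lemma 8.1,
$$\sum_\tau|A_\tau|\le\sum_{\ell<\ell^*}\frac n{8^\ell}\,2^\ell D+\frac n{8^{\ell^*}}\,T=O(n).$$
This bounds the cost of Steps 1 and 2, and of checking weights in Step 3. We keep a list of constraints for each schedule, so each of the $O(n)$ promotions takes constant time. The ranges can be enumerated in $T^{O(1)}$ time. Scanning and testing all the schedules in every round, and finding the centerpoint, therefore take $n^{o(1)}$ time. □

**Application 8.1** *Exact and approximate convex programming.*

Let $f:E^d\to\mathbb R$ have convex sublevel sets, and let $H$ be feasible. Since $x$ lies in the convex hull of the replies, $f(x)$ is at most the largest value of $f$ at a reply. Suppose the reply to each $B$ is within an additive error $e\ge0$ of the infimum of $f$ on $\bigcap B$. Then $f(x)$ is within $e$ of the infimum on $\bigcap H$.

For $e=0$ this gives a deterministic $O(n)$ bound for fixed dimensional convex programming, using only the minimizing subroutine discussed in [A94]. For $e>0$ it shows that the errors of the subroutine do not accumulate.

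## 9 Concluding Remarks

We have made no attempt to control the dependence on the dimension, and our constants are large. The GLP algorithms need a number of primitive operations that is subexponential in $d$. We do not know whether witness calls can match this.

Section 8 uses halfspaces in an essential way. It remains open whether every closed Helly system with finite Radon number can be solved deterministically with $O(n)$ witness calls.
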